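# The size of alternating trees for covers and packings by bounded sets

Claude

*Autonomous unpublished manuscript*

**1.** Let $S$ be a finite set and $F$ a finite family of subsets of $S$, repetitions allowed. A subfamily is a *cover* if its union is $S$, and a *packing* if no two of its members meet. Edmonds [5] proved that any cover not of minimum cardinality can be reduced by an exchange along an "alternating tree." His theorem does not say how large the tree has to be. Theorem 1 treats this question for sets of at most $k$ elements, with $k\ge3$ fixed. Theorem 2 does the same for packings, and Theorem 3 for $\alpha$-covers.

Suppose a minimum cover has $n$ members and the given cover has $m$, where $n<m\le kn/2$. We determine the worst-case size of the smallest tree within a factor depending only on $k$, except for a short interval of values of $m$ just below $(k+1)n/3$. There our bounds differ by a factor $O(\log\log n)$. For a fixed ratio $m/n$, the size has order $n$ below $(k+1)/3$, order $\sqrt{n\log n}$ at $(k+1)/3$, and order $\log n$ above it.

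Earlier bounds were stated mostly for packings, where the ratio is that of a maximum packing to the given one. Hurkens and Schrijver [11] showed that exchanges of bounded size suffice at ratio $k/2+\varepsilon$. Halldórsson [10] reached $(k+2)/3$ with exchanges of logarithmic size, and Cygan, Grandoni and Mastrolilli [4] reached $(k+1)/3+\varepsilon$; see also [3]. The closest results known to me are the following three.

- At ratio $(k+1)/3+\varepsilon$, Fürer and Yu [8] use exchanges of size $O(\varepsilon^{-2}\log n)$. We show that the correct order is $\varepsilon^{-1}\log n$, for $\sqrt{(\log n)/n}\le\varepsilon\le(k-2)/6$.
- At ratio $(k+1)/3$, they give examples requiring size $\Omega(n^{1/5})$. We raise this to $\Omega(\sqrt{n\log n})$ and prove a matching upper bound.
- At ratio $k/3$, Sviridenko and Ward [15] give examples requiring linear size. We obtain linear size at every fixed ratio between $1$ and $(k+1)/3$.

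Our theorems concern the existence of trees, not the time needed to find them. For polynomial algorithms which pass the ratio $(k+1)/3$ for large $k$ by other means, see [9].

**2.** Let $B$ be the bipartite graph joining each member of $F$ to its elements. For a cover $C$ put $\bar C=F-C$. Call a tree $T$ in $B$ *improving* if it satisfies the conditions of [5]:

(1) every vertex of $S\cap T$ has just two neighbors in $T$, one in $C$ and one in $\bar C$;

(2) every vertex of $\bar C\cap T$ has degree two in $T$;

(3) the family $(C-T)\cup(\bar C\cap T)$ covers $S$.

The *size* of $T$ is $|C\cap T|$.

Logarithms are to base 2, and implied constants depend only on $k$. For $m>n\ge4$ put

$$d=3m-(k+1)n,\qquad w=\sqrt{n\log n},\qquad
\varphi=\begin{cases}\log n,& d\ge n,\\ (n/d)\log n,& w\le d\le n,\\ w,& -w\le d\le w,\\ -d,& d\le -w.\end{cases}$$

Call $(n,m)$ *exceptional* if $n/w<-d<w\log\log n$.

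**THEOREM 1.** *Fix $k\ge3$ and let $n\ge4$.*

(a) *Let the members of $F$ have at most $k$ elements, and let a minimum cover have $n$ members. A cover with $m$ members has an improving tree if and only if $m>n$. In that case it has one of size $O(\varphi)$ if $(n,m)$ is not exceptional, and one of size $O(w\log\log n)$ if it is.*

(b) *Whenever $n<m\le kn/2$, there is such a family with a cover of $m$ members all of whose improving trees have size $\Omega(\varphi)$.*

PROOF OF SUFFICIENCY. As in [5], suppress the vertices of $T$ in $S$ and in $\bar C$. The result is a tree on $C\cap T$ with one edge for each vertex of $\bar C\cap T$. So the cover in (3) has $|C|-1$ members.

The remaining assertions are proved in §§7 and 8, after five lemmas.

**3.** A *system* is a finite set of *points* with a family of subsets called *blocks*. Blocks may be empty or repeated. An *$(n,m)$-system* has $n$ points and $m$ blocks, with no point in more than $k$ blocks.

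A subfamily of blocks is *deficient* if it has more members than its union has points. For a set $A$ of points, let $\sigma(A)$ be $|A|$ minus the number of blocks contained in $A$. Call $A$ *crowded* if $\sigma(A)<0$. The union of a deficient subfamily is crowded, and a crowded set of $t$ points contains a deficient subfamily of $t+1$ blocks. Call a system *matchable* if its points can be assigned to distinct blocks containing them.

**LEMMA 1.** (i) *Let $C$ and $M$ be covers with $m$ and $n$ members, the members of $M$ having at most $k$ elements. There is an $(n,m)$-system in which every deficient subfamily of $t$ blocks yields an improving tree for $C$ of size at most $t$.*

(ii) *Given a matchable $(n,m)$-system whose blocks have one to three points, there is a family of sets of at most $k$ elements, with a minimum cover of $n$ members and a cover $C$ of $m$ members, such that every improving tree of size $t$ for $C$ yields a deficient subfamily of $t$ blocks.*

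The passage from Hall's condition to a tree is classical; compare Lovász [13].

PROOF. (i) For each element $y$ not covered by $C\cap M$, choose $c(y)\in C-M$ and $\mu(y)\in M-C$ containing $y$. The points are the members of $M$. The block of $x\in C-M$ is $\{\mu(y):c(y)=x\}$, and the block of $x\in C\cap M$ is $\{x\}$. This is an $(n,m)$-system.

Let $X\subseteq C$ be minimal deficient, with union $Y$. By minimality $|Y|=|X|-1$ and $X\cap M=\emptyset$. Fix $x_0\in X$. By Hall's theorem the other blocks of $X$ have distinct representatives, and these exhaust $Y$.

Grow a tree from $x_0$. Whenever a block $x$ in the tree has a point $z$ outside the tree, attach $z$ to $x$, and attach to $z$ the block it represents. At the end the blocks in the tree are deficient, so they are all of $X$.

Subdivide each edge $xz$ by an element $y$ with $c(y)=x$ and $\mu(y)=z$. Different edges receive different elements, so we have a tree in $B$ satisfying (1) and (2). It satisfies (3) because $c(y)\in X$ implies $\mu(y)\in Y$.

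(ii) Let $S$ consist of the incident point-block pairs. Each point and each block gives a member of $F$, namely the set of pairs involving it. The points form a cover. It is minimum, since the $n$ assigned pairs require different members. Let $C$ consist of the blocks. An improving tree has $t$ blocks and $t-1$ points, and by (3) it contains every point of these blocks. ∎

**4.** The two-point blocks of a system form a multigraph, to which distances and components will refer. For $t=1$ the next lemma is due to Berman and Fürer [2]. A bound of the same form for general $t$ appears in Kuang and Wang [12, Lemma 23].

**LEMMA 2.** *Let a system have at most $N$ points and at least $5N$ blocks, each of at most two points. For every integer $t$ with $1\le t\le N$, some set $A$ of $O(t\log(2N/t))$ points has $\sigma(A)\le-t$.*

PROOF. Repeatedly delete a point lying in at most two blocks, together with those blocks. Afterwards every point lies in at least three blocks, and blocks outnumber points by at least $3t$. Put $r=\lceil\log_{3/2}(N/t)\rceil$ and choose a maximal set of roots at mutual distances greater than $2r$.

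Suppose there are at most $2t$ roots. A forest of shortest paths to the roots has depth at most $2r$. Choose $3t$ blocks outside it, and let $A$ consist of the forest paths from their points to the roots. Then $\sigma(A)\le2t-3t$ and $|A|\le6t(2r+1)$.

Otherwise at least $t$ of the disjoint balls of radius $r$ about the roots have fewer than $N/t$ points. For such a root let $R_i$ be the ball of radius $i$. Some $i<r$ has $|R_{i+1}|<\frac32|R_i|$. At least $\frac32|R_i|$ blocks meet $R_i$, and they lie in $R_{i+1}$. So two of them are outside a shortest-path tree of $R_{i+1}$. The tree paths from their points to the root form a set of at most $4(r+1)$ points containing more nonempty blocks than points. Take the union of $t$ such sets. ∎

We shall often cut graphs into *pieces*. A connected graph with degrees at most $k$, vertex weights at most $k\lambda$, and total weight at least $\lambda$ has a partition into connected pieces of weight between $\lambda$ and $3k\lambda$. To obtain it, root a spanning tree, repeatedly cut off a lowest subtree of weight at least $\lambda$, and add any final remainder to an adjacent piece.

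**LEMMA 3.** *Let a system have at most $N$ points, $N\ge1$, each in at most $k$ blocks. Let the blocks have at most two points each, and positive weights of total $W$. If blocks outnumber points by $e\ge1$, some deficient subfamily has weight $O((W/e)\log 2N)$.*

PROOF. Put $\lambda=9W/e$ and discard the blocks heavier than $\lambda$; there are at most $e/9$. If an empty block remains, we are done. Give each point the total weight of the remaining blocks containing it. If a component of weight less than $\lambda$ has more blocks than points, we are again done. Otherwise discard all components of weight less than $\lambda$. Blocks still outnumber points by at least $8e/9$.

Cut the other components into $\nu$ pieces, where $1\le\nu\le2W/\lambda=2e/9$, and fix a spanning tree of each piece. At least $\nu+8e/9\ge5\nu$ blocks are outside these trees. Regard them as blocks whose points are pieces. By Lemma 2, some $O(\log2\nu)$ pieces contain more of these blocks than there are pieces. Adding their spanning trees gives a deficient subfamily of weight $O(\lambda\log2N)$. ∎

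**5. LEMMA 4.** *If $n\ge2$, $1\le b\le n$ and $3m-(k+1)n\ge b$, every $(n,m)$-system has a deficient subfamily of $O((n/b)\log n)$ blocks.*

We remove one-point blocks in rounds, as in [3], [4] and [8]. The saving comes from bounding the total cost of restoring them, in place of the cost for each block.

PROOF. We construct sets $\emptyset=P_0\subset P_1\subset\cdots$, in which each point $v$ *owns* a block $E(v)$. Put $p_i=|P_i|$. The $i$th residual system has the points outside $P_i$, and a block $E-P_i$ for each block $E$ not yet owned. Let $U_i$ be the set of points occurring in it as one-point blocks. If
$$|U_i|\ge(k-\tfrac52)p_i+b/2,$$
put $P_{i+1}=P_i\cup U_i$, and let each $v\in U_i$ own one block $E$ with $E-P_i=\{v\}$. Otherwise stop.

Let $r$ be the final index, $p=p_r$, and $\gamma=k-\frac32$. Then $p_{i+1}\ge\gamma p_i+b/2$ for $i<r$. Hence $p_i\le\gamma^{i-r}p$ and $\gamma^r=O(n/b)$.

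Let $a_j$ count the blocks of size $j$ in the last residual system. Counting incidences gives $3(m-p)-3a_0-2a_1-a_2\le k(n-p)$. Consider two subsystems: the blocks of size at most one on $U_r$, and the blocks of size at most two on all residual points. Their excesses of blocks over points are
$$e_1=a_0+a_1-|U_r|,\qquad e_2=a_0+a_1+a_2-(n-p).$$
Since $a_1\ge|U_r|$,
$$2e_1+e_2\ge3a_0+2a_1+a_2-(n-p)-|U_r|\ge b+(k-2)p-|U_r|>\frac{b+p}2 .$$
So one of the subsystems has excess $e\ge(b+p)/6$.

For an unowned block $E$, let $Z(E)$ be the least subset of $P_r$ which contains $E\cap P_r$ and which contains $E(v)$ whenever it contains $v$. A point $v\in U_i$, $i<r$, lies in at most $k-1$ blocks besides $E(v)$. Each of these is unowned or is owned by a point of a later round. By downward induction on $i$, the point $v$ belongs to at most $(k-1)^{r-i}$ sets $Z(E)$. As $k-1\le\gamma^2$,
$$\sum_E|Z(E)|\le\sum_{i<r}p\,\gamma^{i+1-r}\gamma^{2(r-i)}=O(p\gamma^r)=O(pn/b).$$

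In the chosen subsystem give $E-P_r$ the weight $1+|Z(E)|$. Then $W\le n+e+O(pn/b)$, so $W/e=O(n/b)$. Lemma 3 supplies a deficient subfamily of weight $O((n/b)\log n)$. Take its original blocks $E$, together with $E(v)$ for each $v$ in the union of their sets $Z(E)$. One block is added for each point restored. The result is therefore deficient, and its cardinality is at most that weight. ∎

**6.** The next lemma is used only when $d<-n/w$. Alon and Feige [1] proved a bound of this kind with an extra logarithmic factor, by fixing a set $A$ and treating the triples which meet it as edges of a graph. We follow them, but assemble $A$ from large components, as Feige, Krivelevich and Reichman [7] do for contagious sets in random graphs. The components are built by doubling, in the spirit of Sárközy and Selkow [14].

**LEMMA 5.** *Let $4\le\ell\le N$ be integers. A system with at most $N$ points and at least $N\ell$ blocks, each of at most three points, has a crowded set of $O(N/\ell+\log\ell\,(\log\log\ell)^2)$ points.*

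PROOF. For bounded $\ell$ take all the points. So let $\ell$ be large. Put $x=N/\ell$, and let $L=2^J$ be the largest power of two with $2^{100L}\le\ell$. We seek a crowded set of $O(x+LJ^2)$ points.

*Preparation.* Keep exactly $N\ell$ blocks, which we may suppose nonempty. Write each as an ordered triple, allowing repetitions. Split each point into copies, each taking over at most $\ell$ of its occurrences, all in the same position. This can be done with at most $6N$ copies, and a crowded set of copies projects to a crowded set.

Now repeatedly delete points lying in fewer than $\ell/12$ triples, with their triples. The remaining system $H$ has at least $N\ell/2$ triples, each of three distinct points, and all its degrees lie between $\ell/12$ and $\ell$. We may assume it has no crowded set of at most $3L+2$ points. In particular, no triple occurs four times.

It suffices to find a set $A$ in $H$ with
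$$1200x\le|A|=O(x+LJ^2),\qquad \sigma(A)\le O(x/L+J^2).\tag{4}$$
Indeed, if $A$ is not crowded, at least $|A|(\ell/36-1)\ge30N$ triples meet $A$ without lying in it. Remove the points of $A$ from them and apply Lemma 2, with $6N$ for $N$ and $t=\sigma(A)+\lceil x/L\rceil\le6N$. It gives $O(t\log(12\ell L))=O(x+LJ^2)$ points whose addition to $A$ makes a crowded set.

First try to obtain (4) greedily, starting from $A=\emptyset$. While $|A|<1200x$ and some pair lies in $3L$ triples disjoint from $A$, add that pair and $L$ distinct third points. Each step raises $\sigma(A)$ by at most two. If $|A|$ reaches $1200x$, then (4) holds.

Otherwise at least $N\ell/3$ triples avoid $A$. Keep only these, and repeatedly delete points of degree less than $\ell/36$. The resulting system $H'$ has at least $N\ell/6$ triples, hence at least $N/2$ points, and each pair lies in fewer than $3L$ of its triples. We begin again in $H'$.

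For a set $Q$ of $s\le L$ points, let $\Gamma_Q$ be the simple graph of pairs outside $Q$ which form a triple with a point of $Q$. Its degrees are at most $3L^2$. At least $s\ell/36-O(L^3)$ triples have exactly one point in $Q$. At most $s$ edges of $\Gamma_Q$ arise from three or more triples each, since $s+1$ such edges together with $Q$ would be crowded. These edges account for at most $3L^2$ triples. Hence $\Gamma_Q$ has at least $s\ell/80$ edges.

Say that $A$ *links* two points if they form a triple with a third point in $A$. If $R$ is connected under this relation, then
$$\sigma(A\cup R)\le\sigma(A)+1.\tag{5}$$
To see this, add the points of $R$ so that each after the first is linked to an earlier one. Every new point after the first brings a new triple.

*The stages.* For $j=0,\dots,J$ we construct a set $A_j$ and disjoint *clusters* of $2^j$ points each. Every cluster will lie in a *hull* of at most $9\cdot2^j$ points, connected by the links of $A_j$. The clusters will contain $\rho_jN$ points in all, with $\rho_j\ge2^{-65L}$. Start with $A_0=\emptyset$ and all single points, so that $\rho_0\ge\frac12$.

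Given stage $j<J$, put $s=2^j$, $u=J-j$ and $\rho=\rho_j$. Superimpose the graphs $\Gamma_Q$ of the clusters, coloring each edge by its cluster. The resulting multigraph has at least $\rho N\ell/80$ edges, degrees at most $2\ell$, and multiplicities less than $3L$.

The *level* of an edge is the largest $h\le j+1$ such that its component in its own $\Gamma_Q$ has at least $2^h$ points. Some level $h\ge1$ contains at least a fraction $2^{-h}$ of the edges. Keep these edges, and repeatedly delete vertices of degree less than
$$\delta=2^{-h}\rho\ell/960.$$
At least $2^{-h}\rho N\ell/160$ edges survive. So the surviving vertex set $V$ has at least $\rho N/(160L)$ points.

An *$i$-sample* consists of $q_i=\lceil960\cdot2^{-i-2u}x/s\rceil$ independent uniform choices among the $\rho N/s$ colors. For $\theta\le1$, it meets a given set of at least $\theta\delta$ colors with probability at least
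$$1-\exp(-\theta2^{-i-h-2u})\ge\theta2^{-i-h-2u-1}.\tag{6}$$
Let $G$ denote the union of the whole graphs $\Gamma_Q$ of the colors sampled so far in this stage. We claim that, using at most three $i$-samples for each $1\le i\le j+1$, we can put at least a fraction
$$2^{-32u2^{-u}L}/(24L^4)\tag{7}$$
of $V$ in components of $G$ with at least $2s$ points.

If $h=j+1$, each vertex of $V$ sees at least $\delta/(3L^2)$ colors on surviving edges. By (6), one $h$-sample meets these with probability at least $1/(24L^4)$. The claim follows by averaging.

Let $h\le j$. Then fewer than $2^{h+1}$ surviving edges at a vertex have any one color. So for $i\ge h$, an $i$-sample contains the color of one of any $\theta\delta$ surviving edges at a vertex with probability at least $\theta\eta_i$, where $\eta_i=2^{-3i-2u-2}$. Define
$$\beta_h=\eta_h,\qquad\beta_{i+1}=\beta_i^2\eta_i^2/32 .$$
The quantity $\log(1/\beta_i)+6i+4u+15$ doubles at each step, and starts at $9h+6u+17\le16u2^h$. Hence $\beta_i\ge2^{-16u2^i}$. In particular $\beta_{j+1}$ exceeds (7). For $i\le j$ we have $\beta_i\ge2^{-8L}$, and so $\beta_i\delta\ge24L^2$.

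We show by induction, for $h\le i\le j+1$, that at least $\beta_i|V|$ vertices of $V$ can be put in components of at least $2^i$ points. For $i=h$ one $h$-sample suffices, by averaging. Suppose it has been done for some $i\le j$, and let $V'$ be the set of these vertices.

Call $z\in V$ *rich* if at least $\beta_i\delta/4$ surviving edges join it to $V'$. At most $\beta_i|V|/2$ vertices of $V'$ have $\delta/2$ or more surviving edges to vertices that are not rich. So at least $\beta_i|V|/2$ vertices $v\in V'$ have at least $\delta/2$ surviving edges to rich vertices.

Consider such a $v$ whose present component has fewer than $2^{i+1}$ points, and take two new $i$-samples. With probability at least $\eta_i/2$, the first supplies an edge from $v$ to a rich vertex $z$. At most $3L^2\le\beta_i\delta/8$ edges join $z$ to the old component of $v$. So, with conditional probability at least $\beta_i\eta_i/8$, the second supplies an edge from $z$ to a vertex of $V'$ outside that component. The new component of $v$ then has at least $2^{i+1}$ points. Averaging completes the induction and proves the claim.

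Form $A_{j+1}$ by adding to $A_j$ the hulls of the sampled clusters. Their number is at most $3\sum_iq_i=O(J+2^{-u}x/L)$. Every edge of $G$ is now a link of $A_{j+1}$.

Put $s'=2s$. In each component of $G$ with $c\ge s'$ points, walk around a spanning tree and list the points in order of first visit. The list contains at least $c/(2s')$ disjoint runs of $s'$ points. Since the walk has fewer than $2c$ steps, fewer than $c/(4s')$ of the runs take more than $8s'$ steps. The other runs are the new clusters, and the corresponding stretches of the walk are their hulls. They contain at least $c/4$ points. Thus
$$\rho_{j+1}\ge\rho_j\,2^{-32u2^{-u}L}/(15360L^5).$$
Since $\sum_{u\ge1}u2^{-u}=2$, this gives $\rho_{j+1}\ge2^{-64L-1}(15360L^5)^{-J}\ge2^{-65L}$, as required.

At stage $J$ the clusters have $L$ points each and at least $2^{35L}x$ points in all. Add the hulls of $\lceil1200x/L\rceil$ of them to $A_J$. The resulting set was built from $O(x/L+J^2)$ hulls of at most $9L$ points each. By (5) it satisfies (4). ∎

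**7.** PROOF OF THEOREM 1(a). By Lemma 1(i), it is enough to find a crowded set of the stated size in every $(n,m)$-system with $m>n$. The whole point set is crowded, so we may take $n$ large. If $d\ge w$, apply Lemma 4 with $b=\min(d,n)$.

Let $d<w$. Put $b=w$ if $d\ge-n/w$, and $b=\max(-d,\,w\log\log n)$ otherwise. In both cases $b\ge w$ and $b\ge-d$, and we want a crowded set of $O(b)$ points. Put $\varepsilon=1/(100k)$. We may assume $b\le\varepsilon^2n$, since otherwise the whole set will do. Suppose there is no crowded set of at most $Kb$ points, where $K$ is large in terms of $k$. The implied constants below do not depend on $K$.

Choose a largest set $P$ with $|P|\le4b$ and $\sigma(P)\le0$. Then $\sigma(P)=0$. Delete the $|P|$ blocks inside $P$, and remove the points of $P$ from the system. The new system has $n'=n-|P|$ points and $m'=m-|P|$ blocks, and
$$3m'-(k+1)n'\ge d+|P|.$$
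Its value of $\sigma(A)$ is the old value of $\sigma(A\cup P)$. So it has no crowded set of at most $(K-4)b$ points. We work in it from now on.

If $|P|\ge2b$, Lemma 4 gives a crowded set of $O((n/b)\log n)=O(b)$ points, which is impossible. Hence $|P|<2b$, and by the choice of $P$ every nonempty set of at most $2b$ points has $\sigma>0$. It follows that all blocks have at least two points, and that the graph $G$ of two-point blocks has no cycle of length at most $2b$.

Let $c$ be the number of components of $G$ which are trees. Let the other components have $n_1$ points and $n_1+e$ edges in all. If $e>0$, Lemma 3 with unit weights gives a crowded set of $O((1+n_1/e)\log n)$ points. Therefore, for large $K$,
$$e\le\varepsilon n_1(\log n)/b\le b.\tag{8}$$

Put $g=kn'-\sum_E|E|\ge0$ and $f=\sum_{|E|\ge4}(|E|-3)$. There are $n'+e-c$ two-point blocks, so $\sum_E|E|=3m'-(n'+e-c)+f$. Hence
$$c+f+g\le e-d\le2b.\tag{9}$$

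Let $V$ be any union of components. Its points have at least $k|V|-g$ incidences. Two-point blocks use at most $2(|V|+e)$ of these, and blocks of four or more points use at most $4f$. So at least $(|V|-10b)/3$ triples meet $V$.

For $\lambda\le2b$, call a triple *$\lambda$-good* if it avoids all components of fewer than $\lambda$ points. Those components are trees, so the number of $\lambda$-good triples meeting $V$ is at least
$$(|V|-10b)/3-kc\lambda.\tag{10}$$

*The case $d\ge-n/w$.* Here $b=w$. Take $\lambda=n/w=w/\log n$. By (8) and (9), $c\le\varepsilon n_1/\lambda+\lambda$. Let $V$ be the union of the components with at least $\varepsilon w$ points. Then $|V|\ge n_1$, and
$$n'-|V|\le c\varepsilon w\le\varepsilon^2|V|\log n+\varepsilon n .$$
For large $n$ this gives $|V|\ge n/(4\varepsilon^2\log n)=\lambda^2/(4\varepsilon^2)$. Hence $c\lambda\le2\varepsilon|V|$ and $w=o(|V|)$. By (10), at least $|V|/4$ good triples meet $V$.

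We now cut the graph on two scales. First cut the components in $V$ into large pieces, of between $\varepsilon w$ and $3k\varepsilon w$ points. Their number is at most $|V|/(\varepsilon w)$ and tends to infinity with $n$. By averaging, some $q=40/\varepsilon$ of them have a union $A$ which meets at least $10w$ good triples.

Separately, cut all components of at least $\lambda$ points into small pieces, of between $\lambda$ and $3k\lambda$ points. There are at most $w$ small pieces. From each good triple meeting $A$, drop one point lying in $A$ and replace the other two by their small pieces. Lemma 2, with $N=\lceil w\rceil$ and $t=q+1$, gives $\nu=O(\log n)$ small pieces containing at least $\nu+q+1$ of these reduced triples.

Let $A'$ be the union of $A$ and these small pieces. Being a union of $q+\nu$ connected sets, it contains at least $|A'|-q-\nu$ edges of $G$. It also contains $\nu+q+1$ triples. So it is crowded, and it has $O(w+\lambda\log n)=O(w)$ points. This is a contradiction.

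*The case $d<-n/w$.* Take $\lambda=\varepsilon n/b$ and let $V$ be the whole point set. By (9) and (10) there are at least $n/4$ good triples. Cut the components of at least $\lambda$ points into pieces of between $\lambda$ and $3k\lambda$ points. There are at most $N=\lceil b/\varepsilon\rceil$ pieces.

Regard the good triples as blocks on the pieces, and apply Lemma 5 with $\ell=\lfloor n/(4N)\rfloor$. Here $4\le\ell\le N$, because $\sqrt n\le b\le\varepsilon^2n$, and $\lambda/\ell=O(1)$. Each piece is connected, so the union of a crowded set of pieces is crowded. We obtain one with
$$O\big(\lambda N/\ell+\lambda\log n\,(\log\log n)^2\big)=O\big(b+(w\log\log n)^2/b\big)=O(b)$$
points. This contradiction proves (a). ∎

**8.** PROOF OF THEOREM 1(b). By Lemma 1(ii), we need a matchable $(n,m)$-system, with blocks of one to three points, whose deficient subfamilies all have $\Omega(\varphi)$ members. For bounded $n$, one-point blocks will do. Let $n$ be large.

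Deleting an unassigned block preserves matchability, lowers $d$ by three, and creates no deficient subfamily. Also $-d\le kn$. So it suffices to treat
$$m=\lfloor kn/2\rfloor,\qquad w\le d\le n/10,\qquad -n/10\le d\le-w .$$
We use the theorem of Erdős and Sachs [6]: for fixed $r\ge3$ and every large even $N$, there is an $r$-regular graph on $N$ vertices with girth $\Omega(\log N)$.

For $m=\lfloor kn/2\rfloor$ and even $n$, take as blocks the edges of such a $k$-regular graph. For odd $n$, start with one on $n-1$ vertices, delete $\lfloor k/2\rfloor$ edges at mutual distances $\Omega(\log n)$, and join a new vertex to their ends. In either case the girth is $\Omega(\log n)$, and a deficient family of edges contains a cycle. All degrees are at least two, so Hall's theorem gives matchability.

In the other two cases we add random triples to a graph $G$ with $n$ points and $n+d$ edges. Sviridenko and Ward [15] used random triples alone, and Fürer and Yu [8] added them to a cycle. We choose $G$ as follows.

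- If $d>0$, take a cubic graph on $2d$ vertices with girth $\Omega(\log n)$, and subdivide its edges as evenly as possible until there are $n$ points. Each edge becomes a path of length at least $\lambda=n/(4d)$. So $G$ has girth $\Omega(\varphi)$, and at most $6\cdot2^{j/\lambda}$ points lie at distance $j$ from any point.
- If $d<0$, take $|d|$ disjoint paths, each of at most $2n/|d|$ points.

Give each point $v$ exactly $k-\deg_Gv$ *slots*. Their number is
$$z=kn-2(n+d)=3(m-n-d)\ge4n/5.$$
Partition the slots uniformly at random into triples. The edges of $G$ and the point sets of these triples are the blocks of an $(n,m)$-system. Any $s$ points carry $ks$ edge ends and slots, of which a block uses at most three. So the system is matchable by Hall's theorem.

Put $t=\eta\varphi$, where $\eta>0$ is a small constant; in particular $t$ is less than the girth of $G$. Consider a minimal deficient subfamily with at most $t$ members. It has one more member than its union has points. Its edges from $G$ form a forest on that union. If this forest has $q-1$ trees, the subfamily has exactly $q$ random triples, and $2\le q\le t$. By minimality each tree carries at least one of their $3q$ slots.

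Walk around each tree, listing those slots as they are met. This arranges the $3q$ slots in $q-1$ nonempty lists, and the $2q+1$ distances between consecutive slots sum to at most $2t$. For $\theta>0$ put
$$\Phi=\max_s\sum_{s'}\exp(-\theta\operatorname{dist}_G(s,s')),$$
where $s$ is a slot and $s'$ runs over the slots in its component. We count the sets of $3q$ slots admitting such lists by choosing the lengths of the lists, their first slots, and then the remaining slots. There are at most
$$\frac{2^{3q}z^{q-1}\Phi^{2q+1}\exp(2\theta t)}{(q-1)!}$$
such sets. A given set is a union of random triples with probability $\binom{z/3}{q}\big/\binom z{3q}\le(27q^2/z^2)^q$. So the probability that a subfamily with this value of $q$ exists is at most
$$\exp(2\theta t)\,\frac\Phi z\left(\frac{K_0q\Phi^2}{z}\right)^q,\tag{11}$$
with $K_0$ absolute.

If $d>0$, take $\theta=q/t+2/\lambda\le2$. Then $\Phi\le6k\sum_{j\ge0}\exp(-\theta j/2)=O(t/q)$. Since $\sum_{q\ge1}(y/q)^q\le\exp y$, the sum of (11) over $q$ is at most
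$$O(t/n)\exp\big(4t/\lambda+O(t^2/n)\big).$$
Here $t\le\eta w$, and the exponent is $O(\eta\log n)$. For small $\eta$ the sum is $O(wn^{-3/4})$, which is less than one.

If $d<0$, take $\theta=q/t$. Now both $\Phi=O(t/q)$ and $\Phi=O(n/|d|)$ hold, so $q\Phi^2/z=O(t/|d|)=O(\eta)$. As $\Phi\le z$, the sum of (11) is at most $\sum_{q\ge2}(O(\eta))^q$, which is less than one for small $\eta$.

In each case some partition leaves no deficient subfamily of at most $t$ blocks. ∎

**9.** When the ratio $m/n$ is held fixed, the exceptional case does not arise for large $n$. Let $\tau_k(n,m)$ be the least $t$ such that every cover of $m$ members has an improving tree of size at most $t$, in every family of sets of at most $k$ elements whose minimum covers have $n$ members.

**COROLLARY.** *Fix $k\ge3$ and $1<\rho\le k/2$. As $n\to\infty$,*
$$\tau_k(n,\lfloor\rho n\rfloor)=\begin{cases}\Theta(n),&\rho<(k+1)/3,\\ \Theta(\sqrt{n\log n}),&\rho=(k+1)/3,\\ \Theta(\log n),&\rho>(k+1)/3,\end{cases}$$
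*with constants depending on $k$ and $\rho$.*

I do not know whether $\tau_k(n,m)=O(\varphi)$ holds for exceptional pairs as well.

**10.** For a packing $D$ put $\bar D=F-D$. Following [5], call a tree $T$ in $B$ *improving for $D$* if (1) and (2) hold with $\bar D$ for $C$ and $D$ for $\bar C$, and if $(D-T)\cup(\bar D\cap T)$ is a packing. Its size is $|\bar D\cap T|$.

**THEOREM 2.** *Fix $k\ge3$, and let the members of $F$ have at most $k$ elements. If a packing $D$ has $n\ge4$ members and a maximum packing has $m>n$, then $D$ has an improving tree obeying the bounds of Theorem 1(a). Whenever $4\le n<m\le kn/2$, there are such $F$ and $D$ for which every improving tree has size $\Omega(\varphi)$.*

PROOF. Let $M$ be a maximum packing, and take the members of $D$ as points. The block of $x\in M-D$ consists of the members of $D$ meeting $x$, and the block of $x\in M\cap D$ is $\{x\}$. This is an $(n,m)$-system, so §7 applies.

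From a minimal deficient subfamily grow a tree as in Lemma 1, and subdivide each edge $xz$ by an element of $x\cap z$. These elements are distinct, because $M$ and $D$ are packings. Every member of $D$ meeting an added set is removed, so the tree is improving.

For the lower bound use the families of §8 and Lemma 1(ii), with $D$ consisting of the points. The blocks form a packing of $m$ members. It is maximum, since a packing must omit one of the two members containing each of the $n$ assigned pairs. An improving tree must contain all points of its blocks, so these blocks are deficient. ∎

**11.** Given positive integers $\alpha_y$ for $y\in S$, an *$\alpha$-cover* is a subfamily containing each $y$ in at least $\alpha_y$ members. As in [5], an *$\alpha$-tree* is a subgraph of $B$ obtained from a tree by identifying at most $\alpha_y$ copies of each element $y$, no edges or $F$ vertices being identified. Call it *improving* if (1) and (2) hold before the identification and the family in (3) is an $\alpha$-cover.

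**THEOREM 3.** *Theorem 1(a) holds for $\alpha$-covers by sets of at most $k$ elements and improving $\alpha$-trees, with constants independent of $\alpha$.*

PROOF. Sufficiency is proved as in §2. Let $C$ be an $\alpha$-cover and $M$ a smaller, minimum one. Suppose $C\cap M$ falls short of the requirement at $y$ by $r_y\ge0$. Choose $r_y$ disjoint pairs $(x,z)$ with $x\in C-M$, $z\in M-C$ and $y\in x\cap z$. Treat each pair as a copy $y'$ of $y$, with $c(y')=x$ and $\mu(y')=z$.

Each member of $M$ receives at most one copy of each of its elements. So the construction of Lemma 1(i) again gives an $(n,m)$-system, and §7 gives a tree of the required size. Since the pairs belonging to one element are disjoint, identifying the copies produces an $\alpha$-tree. After the exchange, $C\cap M$ is untouched and each pair still has a member in the family. The new family is therefore an $\alpha$-cover. ∎
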